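# A direct proof of the characterization of essential graphs by legal merging of components

Claude

*Autonomous unpublished manuscript*

**Abstract.** An equivalence class of acyclic directed graphs over a finite set is usually represented by its *essential graph*. Studený, and independently Roverato, showed that this graph is the largest chain graph without flags that is equivalent to the members of the class. It is also the only one of these chain graphs in which no *legal merging* of components is possible. This paper gives a short proof of both statements from the definitions. The proof compares parent sets in a chain graph with parent sets in equivalent acyclic directed graphs. It uses neither the Andersson–Madigan–Perlman characterization nor strongly protected arrows, and it assumes nothing about the structure of the essential graph. The correctness of Studený's guided algorithm follows by a brief induction.

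*Keywords:* Chain graph; acyclic directed graph; essential graph; flag; legal merging; covered arrow.

## 1. Introduction

Different Bayesian networks can describe the same statistical model, so learning procedures often work with equivalence classes of networks. The essential graph of a class records the arrows on which all its members agree. Since this definition refers to the whole class, one wants a criterion that can be checked on a single graph.

Andersson, Madigan and Perlman [1] gave such a criterion in terms of strongly protected arrows. Studený [9] and Roverato [8] gave another: a chain graph without flags that is equivalent to a Bayesian network is an essential graph iff no two of its components can be legally merged. Moreover, the essential graph is the largest chain graph without flags equivalent to that network. The proof in [9] reduces these statements to the theorem of [1], which carries most of the difficulty.

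The aim of this paper is to prove them directly. Let $H$ be a chain graph without flags that is equivalent to a Bayesian network. Two facts about $H$ are established.

- The parent set of any node of $H$ is its parent set in some equivalent network (Lemma 2).
- If $H$ admits no legal merging, then every equivalent network contains all arrows of $H$ (Lemma 3).

The arrows of the essential graph are those common to all equivalent networks. The first fact therefore says that $H$ contains all of them. The second says that $H$ contains no others once merging is impossible.

The theorems are those of [8, 9]; the contribution is the proof. Lemma 3 adapts an extremal choice that Chickering [3] used to compare two networks, and Lemma 2 rests on a classical argument about perfect orderings. Everything that is used is proved below. Remark 2 compares the proof with earlier ones.

## 2. Basic concepts

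### 2.1. Graphical concepts

A *hybrid graph* $H$ has a finite non-empty set $N$ of nodes. Two distinct nodes are joined by at most one edge, which is either a *line* $a - b$ or an *arrow* $a \to b$ with *head* $b$. Nodes joined by an edge are *adjacent*. Turning all edges into lines gives the *underlying graph*. The subgraph induced by $A \subseteq N$ is denoted by $H_A$. The set of *parents* of $b$ is $pa_H(b) = \{a : a \to b \text{ in } H\}$, and $pa_H(A)$ is the union of $pa_H(b)$ over $b \in A$.

A set is *complete* if every two of its nodes are joined by a line. The *components* of $H$ are the connected components of the graph that remains when the arrows are deleted.

We call $H$ a *chain graph* if $N$ can be split into a sequence of blocks so that each line lies within a block and each arrow points to a later block. The blocks can always be split further into components, and a *chain* will mean such a sequence of components. Thus adjacent nodes in the same component are joined by a line. Adjacent nodes in different components are joined by an arrow pointing forward in the chain.

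Let $a$ and $b$ be distinct non-adjacent nodes. A configuration $a \to c \leftarrow b$ is then an *immorality*, and a configuration $a \to c - b$ is a *flag*.

### 2.2. Bayesian networks

A *Bayesian network* will mean an acyclic directed graph, that is, a chain graph with no lines. Its nodes have a *consistent ordering*, in which all arrows point forward.

Two chain graphs without flags, in particular two Bayesian networks, are *equivalent* if they have the same underlying graph and the same immoralities. This is the graphical form of Markov equivalence for such graphs [5, 12], and it serves here as the definition. It has the following immediate consequence.

**(E)** *Let $x \neq z$. If $x \to y \leftarrow z$ holds in one of two equivalent graphs but not in the other, then $x$ and $z$ are adjacent.*

### 2.3. Equivalence class representation

From now on $G$ is a Bayesian network over $N$. Let $\mathcal G$ be the set of Bayesian networks equivalent to $G$, and let $\mathcal H(G) \supseteq \mathcal G$ be the set of chain graphs without flags equivalent to $G$.

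The *essential graph* $G^*$ of $\mathcal G$ has the same underlying graph as $G$. Its arrows are those common to all members of $\mathcal G$, and its other edges are lines. In other words,

$$pa_{G^*}(b) = \bigcap_{D \in \mathcal G} pa_D(b) \qquad \text{for all } b \in N. \tag{1}$$

Of two graphs with the same underlying graph, $H_1$ is *larger* than $H_2$ if every arrow of $H_1$ is an arrow of $H_2$. This is a partial order. It says that $H_1$ arises from $H_2$ by turning some arrows, possibly none, into lines.

## 3. Chain graphs without flags

We start with a standard property of these graphs.

**Proposition 1.** *In a chain graph $H$ without flags, every node $x$ of a component $C$ satisfies $pa_H(x) = pa_H(C)$.*

*Proof.* Let $c \to x - y$ in $H$. As this is not a flag, $c$ and $y$ are adjacent. The component of $c$ precedes that of $x$ and $y$, so $c \to y$. Hence the two ends of every line have the same parents. □

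An ordering of the nodes of an undirected graph is *perfect* if, for every node, the earlier nodes adjacent to it form a complete set. The next lemma is classical (see [7, 11]).

**Lemma 1.** *If an undirected graph $F$ has a perfect ordering and $Q$ is a complete set in $F$, then $F$ has a perfect ordering that begins with the nodes of $Q$.*

*Proof.* Use induction on the number of nodes, the case of one node being trivial. Let $z$ be the last node of a perfect ordering. The set $W$ of nodes adjacent to $z$ is complete, and the induction hypothesis applies to the graph $F'$ obtained by deleting $z$.

If $z \notin Q$, take a perfect ordering of $F'$ that begins with $Q$ and append $z$.

If $z \in Q$, take a perfect ordering of $F'$ that begins with $W$ and put $z$ in front. The initial segment $W \cup \{z\}$ is complete, and no later node is adjacent to $z$. The ordering is therefore perfect however this segment is arranged. Since $Q \subseteq W \cup \{z\}$, we can put $Q$ first. □

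This gives the first of the two facts from the Introduction.

**Lemma 2.** *For every $H \in \mathcal H(G)$ and $b \in N$ there is $D \in \mathcal G$ with $pa_D(b) = pa_H(b)$.*

*Proof.* A component $C$ of $H$ contains no immorality of $H$, hence none of $G$. So a consistent ordering of $G$ restricts to a perfect ordering of $H_C$. Choose a perfect ordering for every component; by Lemma 1 the ordering of the component of $b$ can begin with $b$. Concatenate these orderings along a chain of $H$, and direct every line of $H$ forward.

The result is a Bayesian network $D$ with $pa_D(b) = pa_H(b)$. It retains all arrows of $H$, hence all immoralities of $H$. An immorality of $D$ cannot come from two lines of $H$, because the orderings are perfect. It cannot come from an arrow and a line, because $H$ has no flags. So it is an immorality of $H$, and $D \in \mathcal G$. □

## 4. Legal merging of components

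Throughout this section $H$ is an arbitrary chain graph without flags. The following operation was introduced in [8, 9].

**Definition 1.** An *upper* component $U$ and a *lower* component $L$ of $H$ can be *legally merged* if

(i) $K = pa_H(L) \cap U$ is non-empty and complete, and

(ii) $pa_H(L) \setminus U = pa_H(U)$.

The merging turns all arrows from $U$ to $L$ into lines.

The two conditions can be combined into one equation between parent sets (compare Remark 4 of [9]).

**Definition 2.** A node $b$ is *covered* in $H$ by a complete set $K$ if

$$pa_H(b) = K \cup pa_H(a) \qquad \text{for some } a \in K. \tag{2}$$

In a Bayesian network $K$ must be $\{a\}$, and (2) says that $a \to b$ is a covered arrow in the sense of [3].

**Proposition 2.** *Let $U$ and $L$ be components of $H$ and let $b \in L$. Then $U$ and $L$ can be legally merged iff $b$ is covered by a subset of $U$. At most one $U$ has this property for a given $b$. In particular, $H$ admits a legal merging iff it has a covered node.*

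*Proof.* Let $a \in K \subseteq U$. By Proposition 1, equation (2) reads $pa_H(L) = K \cup pa_H(U)$. As $pa_H(U)$ is disjoint from $U$, this is equivalent to $K = pa_H(L) \cap U$ together with (ii). The parents of $U$ precede $U$ in a chain, so $U$ must then be the last component that meets $pa_H(b)$. The final claim holds because a non-empty complete set lies in a single component. □

The next result is Theorem 1 of [9].

**Theorem 1.** *The graph $H'$ obtained by legally merging $U$ and $L$ is a chain graph without flags. It is equivalent to $H$ and has $U \cup L$ as a component.*

*Proof.* Since $K \neq \emptyset$, the merging unites $U$ and $L$ into one component and leaves the others unchanged. Take a chain of $H$. In it $L$ comes after $U$, and every parent of $L$ lies in $U$ or before $U$. We may therefore move $L$ to the place just after $U$. Uniting these two blocks gives a chain of $H'$.

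In $H'$ all nodes of $U \cup L$ have the parent set $pa_H(U)$, and all other nodes keep their parents. So the ends of every line have the same parents, which rules out flags.

No arrow is created, hence no immorality is. A removed arrow $a \to b$ has $a \in K$ and $b \in L$. By (2), every other parent of $b$ is adjacent to $a$, so this arrow belongs to no immorality of $H$. □

## 5. Characterization of essential graphs

The following lemma is the second fact from the Introduction and the main step of the proof.

**Lemma 3.** *Let $H \in \mathcal H(G)$ and $D \in \mathcal G$. If some arrow of $H$ is reversed in $D$, then $H$ has a covered node.*

*Proof.* Fix a chain of $H$ and a consistent ordering of $D$. Among the heads of those arrows of $H$ that $D$ reverses, choose $b$ in the earliest possible component. Then

**(∗)** every arrow of $H$ whose head lies in $pa_H(b)$ is an arrow of $D$.

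Let $a$ be the member of $pa_H(b)$ that comes last in the ordering of $D$. Some member of $pa_H(b)$ comes after $b$, so $a$ does too. Thus $a \to b$ in $H$ and $b \to a$ in $D$.

I. *One has $pa_H(a) \subseteq pa_H(b)$.*

Let $c \in pa_H(a)$. By (∗), $c \to a \leftarrow b$ in $D$, whereas $c \to a \to b$ in $H$. By (E), $c$ and $b$ are adjacent, and the chain forces $c \to b$ in $H$.

II. *The set $K = pa_H(b) \setminus pa_H(a)$ is complete in $H$.*

Clearly $a \in K$. Let $c \in K \setminus \{a\}$. Then $c \to b \leftarrow a$ holds in $H$ but not in $D$, so $c$ and $a$ are adjacent by (E). The choice of $a$ gives $c \to a$ in $D$. Hence (∗) excludes $a \to c$ in $H$, while $c \in K$ excludes $c \to a$ in $H$. Therefore $c - a$ in $H$.

For distinct $c, d \in K \setminus \{a\}$ we now have $c \to a \leftarrow d$ in $D$ and $c - a - d$ in $H$. By (E), $c$ and $d$ are adjacent. They lie in the same component of $H$, so $c - d$.

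By I and II, the node $b$ is covered by $K$. □

We can now prove Theorem 2 and Corollary 4 of [9] together.

**Theorem 2.** *Let $G$ be a Bayesian network. Then $G^*$ belongs to $\mathcal H(G)$ and is its largest member. A graph $H \in \mathcal H(G)$ equals $G^*$ iff it admits no legal merging.*

*Proof.* By Lemma 2 and (1), $G^*$ is larger than every $H \in \mathcal H(G)$.

Suppose that $H \in \mathcal H(G)$ admits no legal merging. By Proposition 2 and Lemma 3, every arrow of $H$ occurs in every $D \in \mathcal G$. So $H$ is also larger than $G^*$, and $H = G^*$.

Finally, take a member of $\mathcal H(G)$ with the fewest arrows. By Theorem 1 it admits no legal merging, so it is $G^*$. Hence $G^*$ belongs to $\mathcal H(G)$ and admits no legal merging. □

Since $G$ is arbitrary, no essential graph of any class admits a legal merging. So the theorem also holds in the form stated in [9], with "is an essential graph" in place of "equals $G^*$".

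**Example 1.** Let $H$ consist of the lines $x - y - z$ and of arrows from $x$, $y$ and $z$ to a fourth node $w$. Directing the lines as $x \to y \to z$ gives an equivalent Bayesian network. Only $w$ has parents, and it is not covered because $\{x, y, z\}$ is not complete. Thus $H$ is an essential graph. If $z$ is deleted, then $w$ is covered by $\{x, y\}$, and merging produces an undirected triangle.

**Remark 1.** Lemma 3 is modelled on Lemma 2 of Chickering [3]. That lemma finds a covered arrow among the arrows on which two equivalent networks disagree, by taking the earliest head and then the latest tail. Here one of the two graphs has lines, and the latest parent is selected in the ordering of the *other* graph. This choice makes all other nodes of $K$ point to $a$ in $D$, which is what proves that $K$ is complete.

Directing components along perfect orderings, as in Lemma 2, is a standard device; see Proposition 4.2 of [1] and Proposition 16 of [6]. There it is applied to the essential graph, whose structure has to be determined first. Here it is applied to an arbitrary member of $\mathcal H(G)$, which is a chain graph without flags by assumption.

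**Remark 2.** The proof in [9] needs three ingredients that are absent here.

- The first is Theorem 4.1 of [1]. It states that essential graphs are exactly the chain graphs without flags whose components are chordal and whose arrows each lie in one of four protecting configurations.
- The second is the description in [2] of the chain graphs equivalent to Bayesian networks.
- The third is a case analysis that links those four configurations to legal merging.

Hauser and Bühlmann [6] prove an extension of the theorem of [1] to interventions, again through strongly protected arrows.

The theory of merging in [8, 10] also covers classes of chain graphs without flags that contain no Bayesian network. Theorem 2 above makes no claim about such classes. As summarized in Section 2.2 of [4], that theory reaches Theorem 2 through three results besides Theorem 1. Each class has a largest graph, comparable graphs are connected by legal mergings, and the largest graph is the essential graph when the class contains a Bayesian network. Lemmas 2 and 3 replace all three for the present purpose. This comparison rests on the statements in [4]; the proofs in [8, 10] were not consulted.

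## 6. Algorithms

Both algorithms below come from [9].

**BLIND ALGORITHM.** *Starting from any $H \in \mathcal H(G)$, perform legal mergings in any order for as long as one is possible.*

Each merging reduces the number of arrows and stays in $\mathcal H(G)$ by Theorem 1. By Theorem 2 the process ends with $G^*$.

The second algorithm visits each node once. A component $P$ of a graph $H$ is a *parent component* for a node $b$ if $pa_H(b) \cap P$ is non-empty and complete and $pa_H(b) \setminus P = pa_H(P)$. For a chain graph without flags, Propositions 1 and 2 show that $b$ has a parent component iff $b$ is covered, and that this component is unique.

**GUIDED ALGORITHM.** *Let $a_1, \dots, a_m$ be a consistent ordering of $G$, and put $G^1 = G$. For $k = 2, \dots, m$, if $a_k$ has a parent component $P$ in $G^{k-1}$, obtain $G^k$ by turning the arrows from $P$ to $a_k$ into lines. Otherwise put $G^k = G^{k-1}$.*

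The next result corresponds to Lemma 5 and Theorem 3 of [9].

**Theorem 3.** *For every Bayesian network $G$ and every consistent ordering, the graphs $G^1, \dots, G^m$ are uniquely determined and belong to $\mathcal H(G)$. Every step that changes the graph is a legal merging, and $G^m = G^*$.*

*Proof.* Put $A_k = \{a_1, \dots, a_k\}$. No step creates an arrow, so the parents of $a_k$ always lie in $A_{k-1}$. Consequently all lines of $G^{k-1}$ lie within $A_{k-1}$, and $\{a_k\}$ is a component of $G^{k-1}$. If $G^{k-1} \in \mathcal H(G)$, then step $k$ either does nothing or legally merges a uniquely determined component $P \subseteq A_{k-1}$ with $\{a_k\}$. By Theorem 1 and induction, all $G^k$ belong to $\mathcal H(G)$.

We show by induction that *no node of $A_k$ is covered in $G^k$*. This holds for $k = 1$, since $a_1$ has no parents. Let $k \geq 2$. Whether a node of $A_{k-1}$ is covered depends only on the subgraph induced by $A_{k-1}$, which step $k$ does not alter. So these nodes remain uncovered.

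If step $k$ does nothing, then $a_k$ is not covered either. Otherwise $a_k$ has the same parents in $G^k$ as the nodes of $P$, which are uncovered. Condition (2) depends on a node only through its parent set, so again $a_k$ is not covered.

Thus $G^m$ has no covered node, and $G^m = G^*$ by Proposition 2 and Theorem 2. □

**Remark 3.** The seven-step proof in [9] compares each $G^k$ with the essential graph edge by edge. The proof above only checks that a single pass leaves nothing to merge.

## 7. Conclusions

The characterization of essential graphs by legal merging follows from two inclusions between sets of arrows. One comes from the freedom to start a perfect ordering at any node, and the other from a single extremal choice. That the essential graph is a chain graph without flags is not needed in advance: it comes out of the proof of Theorem 2, together with the fact that it is the largest such graph in its class.
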